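# Stochastic Lot-Sizing with Random Lead Times When Orders Cross

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncapacitated lot-sizing on a scenario tree with $N$ nodes and random lead times, allowing orders to cross. If no scenario contains more than $\kappa$ nodes whose orders can be overtaken, we solve the problem exactly in $2^{O(\kappa)}N^{2\cdot 3^{\kappa}}$ time. The earlier polynomial algorithms require $\kappa=0$. The base 3 is optimal under the Satisfiability Hypothesis of Stearns and Hunt, and for unbounded $\kappa$ the problem is NP-hard even with lead times 0 and 2. We also give a fully polynomial approximation scheme when orders are overtaken by a bounded number of periods and holding costs are at most a bounded multiple of unit order costs.

**Key words:** lot-sizing, scenario tree, order crossing, dynamic programming, computational complexity.

## 1. Introduction

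In this paper, we study single-item lot-sizing in which demands, costs and lead times evolve jointly on a scenario tree, and deliveries need not follow the sequence in which they were ordered. For example, a shipment sent during a port closure may arrive after one sent a week later by another route. The polynomial algorithms known for this model exclude such events. We remove this assumption and give a dynamic programming (DP) algorithm for arbitrary lead times. It is polynomial whenever the number $\kappa$ of overtakable orders *per scenario* is bounded. The horizon, the length of the delays and the number of overtakable orders in the whole tree are unrestricted.

**Relevant literature.** The deterministic problem goes back to Wagner and Whitin [15]. Guan and Miller [7] solve the scenario-tree problem with zero lead times. Huang and Küçükyavuz [9] introduce random lead times. Assuming that orders do not cross, they prove a *semi-Wagner-Whitin property*: in some optimal solution, every order raises the total amount ordered to the cumulative demand of a node. Their main theorem is an $O(\max\{B,H\}N^3)$ algorithm, where $B,H<N$ depend on the branching and the lead times. Jiang and Guan [10] reduce the time for this model to $O(N^2)$. Our bound equals theirs at $\kappa=0$. To our knowledge, neither a polynomial algorithm for $\kappa=1$ nor a hardness result for crossing orders was known in this model.

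Nevison and Burstein [12] describe optimal solutions under crossing when demands are deterministic. Guillaume et al. [8] consider crossing under budgeted lead-time uncertainty. Brand et al. [2] solve mixed-integer programs of bounded treedepth with bounded coefficients. Neither quantity is bounded in the usual formulation of our problem.

Our algorithm eliminates variables from pairs of equations, a linear form of the projection step of Collins [4]. The main work is to find a state of dimension at most $\kappa+1$ and to show that each overtakable order only triples the exponent. Other borrowed techniques are credited where they are used.

**Outline.** Section 2 defines the problem and the parameter $\kappa$. Section 3 extends the semi-Wagner-Whitin property and proves the main result, Theorem 4. Section 4 gives lower bounds. Section 5 treats approximation when $\kappa$ is large.

## 2. Stochastic lot-sizing problem with crossing orders

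We use the model of [9]. The scenario tree has node set $\mathcal V$, $|\mathcal V|=N$, and root 1. All leaves lie in period $T$, and a *scenario* is a path from the root to a leaf. Node $n$ has period $t_n$, probability $p_n>0$ and parent $a_n$. Let $\mathcal P_n$ be the path from the root to $n$, and $\mathcal V_n$ the subtree rooted at $n$. Both contain $n$.

The data at $n$ are a demand $d_n$, a setup cost $f_n$, a unit order cost $c_n$, a unit holding cost $h_n$ and an integer lead time $\ell_n$, all nonnegative. Define
$$D_n=\sum_{j\in\mathcal P_n}d_j,\qquad \tau_n=t_n+\ell_n,\qquad J_m=\{j\in\mathcal P_m:\tau_j\le t_m\}.$$
Thus $J_m$ is the set of nodes whose orders have arrived by node $m$. If $y_j$ units are ordered at each node $j$, the inventory at $m$ is $z_m=\sum_{j\in J_m}y_j-D_m$. The *stochastic lot-sizing problem with random lead times* (RLTSLSP) is to minimize
$$\Phi(y)=\sum_{n\in\mathcal V}p_n\big(f_n\mathbf 1[y_n>0]+c_ny_n+h_nz_n\big)$$
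subject to $y,z\ge0$. It is feasible exactly when $D_m=0$ for every $m$ with $J_m=\emptyset$, which we assume. We also assume $N\ge3$.

Call node $n$

- *idle* if $\tau_n>T$;
- *overtakable* if $\tau_k<\tau_n\le T$ for some $k\in\mathcal V_n$;
- *regular* otherwise.

The *rank* $r_n$ is the number of overtakable nodes in $\mathcal P_n$, and $\kappa=\max_n r_n$. The no-crossing assumption of [9] implies $\kappa=0$.

Orders at idle nodes never arrive, so we fix them to zero. Let $F_n=p_nf_n$ and $C_n=p_nc_n+\sum_{m:\,n\in J_m}p_mh_m$. The problem becomes that of minimizing
$$\Phi(y)=\sum_{n}\big(F_n\mathbf 1[y_n>0]+C_ny_n\big)-\sum_m p_mh_mD_m \tag{1}$$
over the polyhedron
$$X=\Big\{y\ge0:\ \sum_{j\in J_m}y_j\ge D_m\text{ for all }m,\ \ y_n=0\text{ for idle }n\Big\}.$$

Some extreme point of $X$ is optimal. Indeed, given $y\in X$, minimize $\sum_nC_ny'_n$ over the face of $X$ on which $y'$ vanishes wherever $y$ does. The minimum is attained at an extreme point $y'$, and $\Phi(y')\le\Phi(y)$.

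## 3. DP algorithm for stochastic lot-sizing with crossing orders

### 3.1. Semi-Wagner-Whitin property with overtakable orders

One overtakable node is enough to destroy the property proved in [9].

**Example 1.** There are two equally likely scenarios, $(1,2,3,5)$ and $(1,2,4,6)$. Let $c=0$ and
$$\ell=(0,2,0,0,0,0),\quad d=(0,0,6,0,3,5),\quad f=(0,0,0,1,1,1),\quad h=(0,0,1,0,1,1).$$
Only node 2 is overtakable. A solution has cost zero exactly when $y_4=y_5=y_6=0$ and
$$y_1+y_3=6,\qquad y_1+y_2+y_3=9,\qquad y_1+y_2=5.$$
The unique optimum is $y=(2,3,4,0,0,0)$. Here $y_1=D_3-D_5+D_6$ is not a cumulative demand.

For a node $n$ of rank $i$, define its *state*
$$s_n(y)=(Y,\theta_1,\dots,\theta_i)\in\mathbb R^{1+i}.$$
Here $Y$ is the total ordered at the regular nodes of $\mathcal P_n$, and $\theta_r$ is the order at the $r$th overtakable node of $\mathcal P_n$. The state is linear in $y$. We set $r_{a_1}=0$ and $s_{a_1}=0$.

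For $J_m\neq\emptyset$, let $e_m$ be the node of $J_m$ farthest from the root. Every regular $j\in\mathcal P_{e_m}$ satisfies $\tau_j\le\tau_{e_m}\le t_m$, and so belongs to $J_m$. The demand constraint of $m$ is therefore a condition on the state at $e_m$ alone:
$$Y+\sum_{r\in I_m}\theta_r\ge D_m, \tag{2}$$
where $I_m$ indexes the overtakable nodes of $\mathcal P_{e_m}$ that lie in $J_m$.

We replace the list of cumulative demands by families of hyperplanes. A hyperplane *involves* a variable if that variable has a nonzero coefficient in its equation. To *eliminate* a variable from two hyperplanes that involve it, scale its coefficient to one in both equations and subtract. The result is discarded if no variable remains. We use the following immediate fact.

**(E)** If two distinct hyperplanes contain a point $s$ and involve a common variable, then eliminating it gives a hyperplane containing $s$. A direction parallel to this hyperplane and to one of the original two is parallel to the other.

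For $i=\kappa,\dots,0$, let $\mathcal H_i$ consist of the following hyperplanes in $\mathbb R^{1+i}$.

- **(R1)** The equality form of (2), for each $m$ such that $e_m$ has rank $i$.
- **(R2)** If $i\ge1$, the hyperplane $\theta_i=0$.
- **(R3)** If $i<\kappa$, the equations of $\mathcal H_{i+1}$ that do not involve $\theta_{i+1}$, and the results of eliminating $\theta_{i+1}$ from pairs of those that do.
- **(R4)** The results of eliminating $Y$ from pairs of hyperplanes in (R1) and (R3) that involve $Y$.

Let $\mathcal A_i$ be the members of $\mathcal H_i$ that involve $Y$, and let $\mathcal B_i=\mathcal H_i\setminus\mathcal A_i$. All members of $\mathcal A_i$ come from (R1) or (R3).

**Proposition 1.** [Semi-Wagner-Whitin property for arbitrary lead times] *Let $y$ be an extreme point of $X$ and let $n$ have rank $i$.*

*(i) If $n$ is regular and $y_n>0$, then $s_n(y)$ lies on a member of $\mathcal A_i$.*

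*(ii) If $n$ is overtakable, then $s_n(y)$ lies on a member of $\mathcal H_i$ that involves $\theta_i$.*

*Proof.* Call a direction *free at $m$* if it is parallel to every member of $\mathcal H_{r_m}$ that contains $s_m(y)$. Suppose that $n$ violates (i) or (ii). We construct $\eta\neq0$ such that, for every node $m$,
$$s_m(\eta)\text{ is free at }m,\qquad\text{and}\qquad \eta_m=0\text{ if }y_m=0. \tag{3}$$

Set $\eta_m=0$ for $m\notin\mathcal V_n$. These nodes satisfy (3) because $s_m(\eta)=0$. Set $\eta_n=1$. Then $s_n(\eta)$ is the unit vector of $Y$ in case (i) and of $\theta_i$ in case (ii), and it is free at $n$ by supposition. Moreover $y_n>0$; in case (ii) this follows from (R2).

Now proceed down the subtree. Let $m\in\mathcal V_n\setminus\{n\}$ have rank $r$, and suppose that (3) holds at $a_m$.

*Case 1: $m$ is idle, or regular with $y_m=0$.* Set $\eta_m=0$. The rank, the state and the direction are the same as at $a_m$, so (3) holds.

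*Case 2: $m$ is regular and $y_m>0$.* The states at $m$ and $a_m$ differ only in $Y$. Hence a member of $\mathcal B_r$ containing $s_m(y)$ also contains $s_{a_m}(y)$, and $s_m(\eta)$ is parallel to it for every choice of $\eta_m$.

If no member of $\mathcal A_r$ contains $s_m(y)$, set $\eta_m=0$. Otherwise pick one that does, and choose $\eta_m$ to make $s_m(\eta)$ parallel to it. Eliminating $Y$ between this member and any other such member gives, by (R4), a member of $\mathcal B_r$ containing $s_m(y)$. By (E), $s_m(\eta)$ is free at $m$.

*Case 3: $m$ is overtakable.* Now $s_m(y)=(s_{a_m}(y),y_m)$. Consider an equation of $\mathcal H_r$ that holds at $s_m(y)$ and does not involve $\theta_r$. By (R3) it belongs to $\mathcal H_{r-1}$, and it holds at $s_{a_m}(y)$. So $s_m(\eta)$ is parallel to it for every $\eta_m$.

If no member of $\mathcal H_r$ containing $s_m(y)$ involves $\theta_r$, set $\eta_m=0$. Otherwise pick one that does, and choose $\eta_m$ to make $s_m(\eta)$ parallel to it. Eliminating $\theta_r$ between this member and any other such member gives, by (R3), a member of $\mathcal H_{r-1}$ containing $s_{a_m}(y)$. By (E), $s_m(\eta)$ is free at $m$. If $y_m=0$, this direction is in particular parallel to $\theta_r=0$, so $\eta_m=0$.

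This establishes (3). By (3) and (R1), every constraint of $X$ that is tight at $y$ remains tight along $\eta$. Thus $y\pm\epsilon\eta\in X$ for small $\epsilon>0$, a contradiction. □

We now define finite sets $\mathcal S_i$ of candidate states and sets $\Theta_i$ of their $\theta$-parts. Let $\Theta_0$ contain only the empty vector, and let $\mathcal S_0\subset\mathbb R$ consist of 0 and the points defined by $\mathcal A_0$. For $i=1,\dots,\kappa$, let
$$\begin{aligned}
\mathcal E_i&=\{(s,\theta_i): s\in\mathcal S_{i-1},\ (s,\theta_i)\text{ lies on a member of }\mathcal H_i\text{ involving }\theta_i\},\\
\Theta_i&=\{\theta:(Y,\theta)\in\mathcal E_i\text{ for some }Y\},\\
\mathcal S_i&=\mathcal E_i\cup\{(Y,\theta):\theta\in\Theta_i,\ (Y,\theta)\text{ lies on a member of }\mathcal A_i\}.
\end{aligned}\tag{4}$$

**Corollary 2.** *If $y$ is an extreme point of $X$, then $s_n(y)\in\mathcal S_{r_n}$ for every $n$.*

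*Proof.* Use induction from $s_{a_1}=0\in\mathcal S_0$. If $n$ is overtakable, its state lies in $\mathcal E_{r_n}$ by Proposition 1(ii). If $n$ is regular and $y_n>0$, its state has the same $\theta$-part as that of $a_n$. This part lies in $\Theta_{r_n}$, and Proposition 1(i) applies. In the remaining cases the state equals that of $a_n$. □

The next count depends on keeping $\mathcal A_i$ and $\mathcal B_i$ apart.

**Lemma 3.** *For every $i$, $|\mathcal S_i|\le 2\cdot3^{\kappa}N^{2\cdot3^\kappa-1}$.*

*Proof.* Put $N_i=N^{3^{\kappa-i}}$. We first show by downward induction that
$$|\mathcal A_i|\le N_i,\qquad |\mathcal H_i|\le N_i^2-1. \tag{5}$$
For $i=\kappa$ we have $|\mathcal A_\kappa|\le N$ and $|\mathcal H_\kappa|\le N+\binom N2+1<N^2$.

Let $i<\kappa$ and $x=N_{i+1}$, so that $N_i=x^3$. A member of $\mathcal A_i$ given by (R3) comes from a member of $\mathcal A_{i+1}$, alone or paired with a different member of $\mathcal H_{i+1}$. Therefore
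$$|\mathcal A_i|\le N+|\mathcal A_{i+1}||\mathcal H_{i+1}|\le x+x(x^2-1)=x^3.$$
Rules (R2) and (R3) together add at most $x^4$ members to $\mathcal B_i$, and (R4) adds at most $\binom{x^3}{2}$. Hence $|\mathcal H_i|\le x^3+x^4+\binom{x^3}2<x^6$, which proves (5).

Next we show by upward induction that
$$|\mathcal S_i|\le 2\cdot3^iN_0^2/N_i,\qquad |\Theta_i|\le2\cdot3^iN_0^2/N_i^2. \tag{6}$$
This holds for $i=0$. For $i\ge1$, put $x=N_i$ and $Q=2\cdot3^{i-1}N_0^2$. A point of $\mathcal E_i$ is determined by $s$ and a hyperplane. If that hyperplane is in $\mathcal B_i$, the $\theta$-part of the point does not depend on the $Y$-coordinate of $s$. Thus
$$\begin{aligned}
|\mathcal E_i|&\le|\mathcal S_{i-1}||\mathcal H_i|\le Q/x,\\
|\Theta_i|&\le|\mathcal S_{i-1}||\mathcal A_i|+|\Theta_{i-1}||\mathcal B_i|\le Q/x^2+Q/x^4\le 2Q/x^2,\\
|\mathcal S_i|&\le|\mathcal E_i|+|\Theta_i||\mathcal A_i|\le3Q/x.
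\end{aligned}$$
This proves (6). The lemma follows because $N_i\ge N$. □

### 3.2. Algorithm design

An order $u\ge0$ at node $n$ takes the state $s=(Y,\theta)$ of its parent to a state $s\oplus_n u$. This state is $(Y+u,\theta)$ if $n$ is regular and $(Y,\theta,u)$ if $n$ is overtakable. At an idle node only $u=0$ is allowed, and the state is unchanged. For $s'\in\mathcal S_{r_n}$ and $s\in\mathcal S_{r_{a_n}}$, define
$$g_n(s')=\begin{cases}\sum_{k:\,a_k=n}v_k(s')&\text{if $s'$ satisfies (2) for all $m$ with $e_m=n$},\\+\infty&\text{otherwise},\end{cases}\tag{7}$$
$$v_n(s)=\min\big\{F_n\mathbf 1[u>0]+C_nu+g_n(s\oplus_nu):\ u\ge0,\ s\oplus_nu\in\mathcal S_{r_n}\big\}.\tag{8}$$
An empty minimum is $+\infty$.

> **Algorithm 1.** DP for RLTSLSP with arbitrary lead times
>
> 1. Compute the node types, ranks, coefficients of (1) and constraints (2).
> 2. Build $\mathcal H_\kappa,\dots,\mathcal H_0$ by (R1)–(R4).
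> 3. Build $\mathcal S_0,\dots,\mathcal S_\kappa$ by (4). Sort each by $\theta$ and then by $Y$.
> 4. For each node $n$, from the leaves to the root, tabulate (7) and then (8).
> 5. Return the orders obtained by backtracking from $v_1(0)$.

**Example 1 (cont.)** The family $\mathcal A_1$ consists of $Y=0$, $Y=6$, $Y+\theta_1=5$ and $Y+\theta_1=9$. The family $\mathcal B_1$ consists of $\theta_1=b$ for $b\in\{-1,0,3,5,9\}$. Rule (R3) then gives $\mathcal S_0=\{-4,0,2,4,5,6,9,10\}$. The optimal solution has state $2$ at the root, state $(2,3)$ at nodes 2, 4 and 6, and state $(6,3)$ at nodes 3 and 5.

**Theorem 4.** *RLTSLSP with arbitrary lead times can be solved with $2^{O(\kappa)}N^{2\cdot3^\kappa}$ arithmetic operations and comparisons, where $\kappa$ is the largest number of overtakable nodes on a scenario. For fixed $\kappa$, the algorithm is strongly polynomial.*

*Proof.* By induction from the leaves, $v_1(0)$ is the minimum of the first sum in (1) over those $y\in X$ with $s_n(y)\in\mathcal S_{r_n}$ for all $n$. By Corollary 2, these include an optimal solution.

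Let $S=2\cdot3^\kappa N^{2\cdot3^\kappa-1}$. Step 1 takes $O(N^2)$ time. By the counts in Lemma 3, Step 2 takes $2^{O(\kappa)}N^{2\cdot3^\kappa}$ time and Step 3 takes $2^{O(\kappa)}S\log N$ time. Both bounds include the removal of duplicates by sorting; note that (R4) produces nothing for $i=0$.

Over the whole tree, (7) refers to $N-1$ children and at most $N$ constraints. All the tables $g_n$ therefore take $O((\kappa+1)NS)$ time.

It remains to evaluate (8) in $O(S)$ time per node. This is immediate at idle nodes. At a regular node,
$$v_n(Y,\theta)=\min\Big\{g_n(Y,\theta),\ F_n-C_nY+\min_{Y'>Y:\,(Y',\theta)\in\mathcal S_{r_n}}\big(C_nY'+g_n(Y',\theta)\big)\Big\}.$$
For each $\theta$, one scan in decreasing order of $Y$ gives all the inner minima. At an overtakable node of rank $i$, a state $s'\in\mathcal S_i$ can be reached only from the vector obtained by deleting its last coordinate. These predecessors are located once, by binary search in Step 3. One scan of $\mathcal S_i$ then gives $v_n$.

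Finally, each state coordinate is computed from the $D_m$ by a number of operations that depends only on $\kappa$. Each finite table entry is a sum of at most $N$ order costs. For fixed $\kappa$, all numbers therefore have polynomial length. □

**Corollary 5.** *RLTSLSP is strongly polynomially solvable in each of the following cases.*

*(i) The number of periods is fixed, and the lead times are arbitrary.*

*(ii) For some $L$, all lead times are at least $L$, and each scenario has at most a fixed number of lead times greater than $L+1$.*

*Proof.* In case (i), $\kappa\le T$. In case (ii), if $\ell_n\le L+1$, then $\tau_k\ge t_n+1+L\ge\tau_n$ for all $k\in\mathcal V_n\setminus\{n\}$, so $n$ is not overtakable. □

*Remark 1.* For $\kappa=0$, Proposition 1 says that each order raises $Y$ to a cumulative demand, and Theorem 4 gives the $O(N^2)$ bound of [10].

## 4. Lower bounds for stochastic lot-sizing with crossing orders

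In our constructions all scenarios are equally likely. We specify the *setup, unit and holding weights* $p_nf_n$, $p_nc_n$ and $p_nh_n$, which determine the costs. Data that are not mentioned are zero. A *closed* node is one at which ordering is forbidden. In the final instance, this is enforced by a setup weight above the cost threshold in question.

### 4.1. The growth of the exponent

Example 1 adds and subtracts three numbers using one overtakable node. We now iterate this construction.

A *tester* for a set $Z$ is a layered tree with demands, weights, lead times and closed nodes, together with a threshold $\Gamma$. For every initial stock $w\ge0$, all feasible plans must cost at least $\Gamma$, and a plan of cost $\Gamma$ must exist exactly when $w\in Z$.

**Lemma 6.** *Let $Z_1,\dots,Z_{3^k}$ be nonempty sets of integers in $[-\mu,\mu]$, and let $R\ge3^k\mu$ be an integer. The sumset $R+Z_1+\dots+Z_{3^k}$ has a tester with $2^{k+2}-2$ layers, $\sum_i|Z_i|$ leaves and at most $k$ positive lead times on each scenario. Its demands and weights are integers no larger than $3^kR+\mu+1$.*

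*Proof.* For $k=0$, write $R+Z_1=\{\zeta_1<\dots<\zeta_M\}$ and put $\zeta_0=-1$. Take a closed root with holding weight 1. Give it $M$ children, the $i$th with demand $\zeta_i$ and setup weight $\zeta_i-\zeta_{i-1}$. If $j$ is the largest index with $\zeta_j\le w$, the least cost is
$$w+\sum_{i>j}(\zeta_i-\zeta_{i-1})=\zeta_M+(w-\zeta_j).$$
This is a tester with $\Gamma=\zeta_M$.

For $k\ge1$, split the sets into three equal groups, with sumsets $S_1,S_2,S_3\subseteq[-R/3,R/3]$. By induction there are testers $\mathcal T_1,\mathcal T_2,\mathcal T_3$ for
$$2R+S_1,\qquad 3R-S_2,\qquad 2R+S_3,$$
each with $L=2^{k+1}-2$ layers. Take a root $n$ with lead time $L+2$, and a child $n'$ with lead time 0. Both may order at no cost.

- Make the root of $\mathcal T_1$ a child of $n'$.
- Join $\mathcal T_2$ to $n'$ by a new path of closed nodes, so that its root is in layer $L+3$.
- Join $\mathcal T_3$ to $n$ in the same way, by a path that avoids $n'$.
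- Extend the leaves of $\mathcal T_1$ to layer $2L+2$ by paths of closed nodes.

The order at $n$ arrives in layer $L+3$, after the last layer of $\mathcal T_1$. Hence the three testers have initial stocks $w+y_{n'}$, $w+y_{n'}+y_n$ and $w+y_n$, and receive nothing else from outside. The cost is at least the sum of their thresholds. Equality is attainable exactly when, for some $\sigma_i\in S_i$ and $y_n,y_{n'}\ge0$,
$$w+y_{n'}=2R+\sigma_1,\qquad w+y_{n'}+y_n=3R-\sigma_2,\qquad w+y_n=2R+\sigma_3.$$
The unique solution of this system is
$$w=R+\sigma_1+\sigma_2+\sigma_3,\qquad y_n=R-\sigma_1-\sigma_2\ge0,\qquad y_{n'}=R-\sigma_2-\sigma_3\ge0.$$
So the tree is the required tester. The size bounds follow from the construction. □

The *Satisfiability Hypothesis* of Stearns and Hunt [14] states that, for every $\epsilon>0$, satisfiability of CNF formulas of length $L$ cannot be decided in $O(2^{L^{1-\epsilon}})$ time. We do not use the stronger Exponential Time Hypothesis, for which refutations have recently been announced; see [11].

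**Theorem 7.** *Let $\lambda$ be the largest bit length of an input number.*

*(i) RLTSLSP is W[2]-hard when parameterized by $\kappa$ or by $T$.*

*(ii) Fix $k\ge1$ and $0<\epsilon\le1$. If instances with $\kappa\le k$ can be solved in $N^{3^k-\epsilon}\lambda^{O(1)}$ time, then satisfiability of CNF formulas with $\nu$ variables and $q$ clauses of arbitrary width can be decided in $2^{(1-\epsilon/3^k)\nu}(\nu+q)^{O(1)}$ time.*

*(iii) If RLTSLSP can be solved in $N^{O(\gamma^\kappa)}\lambda^{O(1)}$ time for a constant $1<\gamma<3$, then the Satisfiability Hypothesis is false.*

*Proof.* Let $K=3^k$ and $M\ge2$. Consider the following covering problem. We are given sets $U_{i,\alpha}\subseteq\{1,\dots,q\}$ for $1\le i\le K$ and $0\le\alpha<M$. We must decide whether $\bigcup_iU_{i,\alpha_i}=\{1,\dots,q\}$ for some $\alpha_1,\dots,\alpha_K$.

Put $b_{i,\alpha}=(K+1)\alpha M^{i-1}$, $\mu=(K+1)M^K$ and $R=K\mu$. For $1\le j\le q$, define
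$$Z_i^0=\{b_{i,\alpha}:0\le\alpha<M\},\qquad Z_i^j=Z_i^0\cup\{b_{i,\alpha}+1:j\in U_{i,\alpha}\}.$$
Take a root that orders at no cost with lead time 0. Attach to it the testers of Lemma 6 for $R+1+\sum_iZ_i^0$ and for $R+\sum_iZ_i^j$, $j=1,\dots,q$. The optimal cost equals the sum of the thresholds exactly when these $q+1$ sets have a common element.

The elements of the first set are the numbers $R+1+\sum_ib_{i,\alpha_i}$. An element of $R+\sum_iZ_i^j$ has the form $R+\sum_ib_{i,\alpha'_i}+e$, where $0\le e\le|\{i:j\in U_{i,\alpha'_i}\}|\le K$, and every such $e$ occurs. If the two numbers are equal, reduction modulo $K+1$ gives $e=1$, and uniqueness of base-$M$ expansions gives $\alpha'=\alpha$. So $R+1+\sum_ib_{i,\alpha_i}$ lies in $R+\sum_iZ_i^j$ exactly when some $U_{i,\alpha_i}$ contains $j$. Hence a common element exists exactly when a cover does.

The instance satisfies
$$\kappa\le k,\qquad T=2^{k+2}-1,\qquad N\le8K^2M(q+1),\qquad \lambda=O(K\log M+\log q),$$
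and it can be written down in $N\lambda^{O(1)}$ time.

For (i), deciding whether a set system has a cover by at most $k'$ sets is W[2]-hard in $k'$ [5]. Choose the least $k$ with $K\ge k'$. Let each of the first $k'$ families be the given system, and let the others consist of empty sets.

For (ii), we split the variables into groups as in Pătraşcu and Williams [13]. After adding dummy variables, form $K$ groups of $\lceil\nu/K\rceil$ variables. Let $U_{i,\alpha}$ be the set of clauses satisfied by assignment $\alpha$ of group $i$. Covers correspond to satisfying assignments, and $N=O(q2^{\nu/K})$ for fixed $k$. The stated bound follows.

For (iii), use the same reduction with $k=\lceil\log_3\nu\rceil$ and $M=2$. Then $N$ and $\lambda$ are polynomial in the formula length $L$, and $\gamma^\kappa\le\gamma L^{\log_3\gamma}$. Satisfiability is decided in $2^{O(L^{\log_3\gamma}\log L)}$ time, and $\log_3\gamma<1$. □

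### 4.2. Short lead times

Orders cannot cross if all lead times differ by at most one. A difference of two already makes the problem hard. We show this by using side branches to imitate capacities, which permits a subset-sum reduction in the spirit of Florian et al. [6].

**Theorem 8.** *RLTSLSP is NP-hard even if all lead times are 0 or 2, all holding costs are zero, and each scenario contains at most one pair of nodes $j,k$ with $t_j<t_k$ and $\tau_j>\tau_k$.*

*Proof.* Let the positive integers $b_1,\dots,b_q$ and the target $B$ form an instance of Subset Sum. Take a path $n_1,\dots,n_{q+2}$ with demand $B$ at its last node. For each $i\le q$:

- give $n_i$ setup weight $b_i$;
- add a child $n_i'$ of $n_i$ with demand $B$, lead time 0 and no costs;
- add a child $n_i''$ of $n_i'$ with demand $b_i$ and holding weight 2, and extend it by a path to period $q+2$.

All nodes except the $n_i'$ have lead time 2. All nodes except $n_i,n_i'$ with $i\le q$ are closed. The only crossing pairs are $(n_i,n_i')$, and no scenario contains two of them.

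Write $y_i$ for the order at $n_i$. The inventory at $n_i''$ equals that at $n_i'$ plus $y_i-b_i$. Every feasible plan therefore costs at least
$$\sum_i\big(b_i\mathbf 1[y_i>0]+2\max\{0,y_i-b_i\}\big)\ \ge\ \sum_iy_i\ \ge\ B.$$
Equality requires $y_i\in\{0,b_i\}$ for all $i$ and $\sum_iy_i=B$. Conversely, given such $y_i$, order $B-\sum_{j<i}y_j+b_i-y_i\ge0$ units at $n_i'$. This plan is feasible, leaves no inventory at any $n_i''$, and costs $B$.

Finally, by (1), replacing each $c_n$ by $C_n/p_n$ and each $h_n$ by 0 changes the objective only by a constant. □

## 5. Approximation for stochastic lot-sizing with crossing orders

Let $\Delta$ be the largest number of periods by which an order can be overtaken. That is, $\Delta$ is the least nonnegative integer with $\tau_j-\tau_k\le\Delta$ whenever $j\in\mathcal P_k$ and $j$ is not idle. Bounded lead times give bounded $\Delta$, however large $\kappa$ is. We combine the nodes $e_m$ of Section 3 with the standard technique of rounding DP states; see Woeginger [16].

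**Theorem 9.** *Fix $\Delta$, and suppose that $h_m\le\rho c_j$ whenever $j\in\mathcal P_m$. For $0<\epsilon\le1$, a solution of cost at most $1+\epsilon$ times the optimum can be found in time polynomial in the input length and $(1+\rho)/\epsilon$.*

*Proof.* We may assume that some demand is positive. Let $D_{\min}$ and $D_{\max}$ be the least and greatest positive cumulative demands, and put
$$\gamma=\frac{\epsilon}{1+\rho T},\qquad\delta=\frac{\gamma}{4(T+1)},\qquad\beta=\frac{\gamma D_{\min}}{8T}.$$
Let $G$ consist of 0 and the numbers $\beta(1+\delta)^r\le2TD_{\max}$, $r=0,1,\dots$. Its size is polynomial in the stated quantities. Write $\lfloor x\rfloor_G$ for the largest element of $G$ not exceeding $x$. Then
$$\lfloor x\rfloor_G\ge(1-\delta)x-\beta\qquad\text{for }0\le x\le2TD_{\max}. \tag{9}$$

For $y\in G^{\mathcal V}$ vanishing at idle nodes, define rounded cumulative arrivals by $W_{a_1}(t)=0$ and
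$$W_n(t)=\big\lfloor W_{a_n}(t)+y_n\mathbf 1[\tau_n\le t]\big\rfloor_G.$$
Call $y$ *safe* if $W_{e_m}(t_m)\ge D_m$ whenever $D_m>0$. Safe vectors are feasible, since rounding is downward.

We first show that a nearly optimal safe vector exists. Let $y^*$ be optimal. We may assume that $y^*_n\le D_{\max}$ for all $n$. Put $y_n=\lfloor(1+\gamma)y_n^*\rfloor_G$. Computing $W_{e_m}(t_m)$ from $y^*$ takes at most $2T$ roundings, all within the range of (9), and each order passes through at most $T+1$ of them. For $D_m>0$, therefore,
$$W_{e_m}(t_m)\ge(1-\delta)^{T+1}(1+\gamma)D_m-2T\beta\ge\Big[\big(1-\tfrac\gamma4\big)(1+\gamma)-\tfrac\gamma4\Big]D_m\ge D_m.$$
So $y$ is safe. The probabilities in each layer of $\mathcal V_n$ sum to $p_n$, so $C_n\le(1+\rho T)p_nc_n$. Since $y$ needs no new setups,
$$\Phi(y)-\Phi(y^*)\le\gamma\sum_nC_ny_n^*\le\epsilon\sum_np_nc_ny_n^*\le\epsilon\,\Phi(y^*).$$

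It remains to find a cheapest safe vector. Let $\sigma_n$ be the largest $\tau_j$ over the non-idle $j\in\mathcal P_n$, or 0 if there is none. The function $W_n$ is constant for $t\ge\sigma_n$. Use the vector $(W_n(\sigma_n-\Delta),\dots,W_n(\sigma_n))$ as the state at $n$. Since $\sigma_n\ge\sigma_{a_n}$, it is determined by the state at $a_n$ and by $y_n$. Since $t_m\ge\tau_{e_m}\ge\sigma_{e_m}-\Delta$, the state at $e_m$ decides the safety condition for $m$. Recursion (7)–(8), with these states and conditions, has at most $|G|^{\Delta+1}$ states and $|G|$ decisions per node. □

By Theorem 8, exact optimization is NP-hard already for $\Delta=1$ and $\rho=0$. The bound on $\Delta$ cannot be dropped from Theorem 9. Our reduction is similar to the vertex-cover reduction of Chakrabarty et al. [3] for priority covering on trees.

**Theorem 10.** *Unless P = NP, RLTSLSP with arbitrary lead times has no polynomial-time approximation scheme, even with zero holding costs.*

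*Proof.* Minimum vertex cover in cubic graphs has no such scheme unless P = NP [1]. Take a cubic graph with vertices $1,\dots,q$, edge set $E$ and minimum cover size $\omega$. Let $Q=q+2|E|$, and let $R\ge Q^2$ be an integer.

Call period $q+2+s$ *slot $s$*, for $1\le s\le2q$. A node of *type $[s,s']$* has an order that arrives in slot $s$, setup weight 1 and unit weight $R^{-2s'-1}$. Start with a path of $q$ nodes, the $i$th of type $[2i,2i]$. For each edge $\{i,j\}$ with $i<j$, attach to its last node a path that ends in slot $2q$. The first two nodes of this branch have types $[2i,2i+1]$ and $[2i+1,2j]$. Its demands raise the cumulative demand to $R^{2s}$ in the three slots $s=2i,\ 2i+1,\ 2j$. The $Q$ nodes with a type are the only ones that are not closed.

Given a minimum cover, use the nodes of its vertices. On the branch of $\{i,j\}$, use the second node if $i$ is in the cover, and the first otherwise. Ordering $R^{2s'}$ units at each used node of type $[s,s']$ is feasible and costs $(1+1/R)(|E|+\omega)$.

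Conversely, from a plan of cost $\phi$ we obtain a cover of size at most $\phi-|E|$. If $\phi\ge Q$, take all vertices. Otherwise consider a demand in slot $s$. Some order that has arrived on its scenario has size at least $R^{2s}/Q$. If the type of that order ended before $s$, it would cost at least $R/Q\ge Q$. So its type contains $s$.

The odd slot thus forces an order on every branch. If neither vertex node of an edge is used, its even slots force both orders on the branch. The used vertices, with one endpoint of each uncovered edge, form the required cover.

Since $|E|\le3\omega$, a $(1+\epsilon)$-approximate plan gives a cover of size at most $\omega+4\omega\big((1+\epsilon)(1+1/R)-1\big)$. Taking $R=\max\{Q^2,\lceil1/\epsilon\rceil\}$ yields an approximation scheme for vertex cover in cubic graphs. □

## 6. Conclusions

The results of this paper are as follows.

1. RLTSLSP is solvable in $2^{O(\kappa)}N^{2\cdot3^\kappa}$ time without the no-crossing assumption. It is thus polynomial for every fixed $\kappa$, and in particular for every fixed horizon.
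2. The base 3 is optimal under the Satisfiability Hypothesis. For unbounded $\kappa$, the problem is NP-hard with lead times 0 and 2.
3. There is a fully polynomial approximation scheme for bounded $\Delta$ and $\rho$. For unrestricted lead times there is no approximation scheme unless P = NP.

For fixed $\kappa\ge1$, a factor of two remains between the exponent in Theorem 4 and the conditional lower bound in Theorem 7(ii). We leave this gap open.
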